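\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
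\DeclareMathOperator{\diam}{diam}

\title{The detection threshold of a depth based test of heteroscedasticity
with infinite dimensional Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the local power of the depth based nearest neighbor permutation test of heteroscedasticity of Chowdhury and Chaudhuri (2017). The covariate $\X$ is any centered infinite dimensional Gaussian element of a Hilbert space. Given $\X$, the response is centered normal with dispersion matrix $(1+a_nG(\|\X\|))\Sigma$, where $G$ is nonnegative and increasing with two bounded derivatives. The number of neighbors grows faster than $\log n$ and more slowly than any power of $n$, and $n^{-c}\le a_n=o((\log n)^{-1/2})$ for a small $c>0$. For the halfspace, the spatial and the projection depth, we find a threshold for $a_n$, including its leading constant, above which the p-value tends to zero and below which it tends to \emph{one}. The threshold always decreases more slowly than every power of $n$. For Brownian motion and $(\log n)^2$ neighbors, its order is $(\log n)^{-3}$. For the one dimensional covariate with which the test was originally simulated, the whole range of $a_n$ is detected. The threshold is caused by a drift of nearest neighbors toward the origin, which we evaluate for an arbitrary covariance spectrum. Taking logarithms of the estimated spreads removes it.
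\end{abstract}

\section{Introduction} \label{sec:1}
A depth function singles out a central region of a multivariate distribution, and the size of this region measures the spread of the distribution. \citet{cc2017} used this idea in nonparametric regression with a covariate in a metric space. They computed central regions from the responses of about $(\log n)^2$ nearest neighbors of a covariate value, and proved that the diameters of these regions are consistent. To test for heteroscedasticity, they compared the sample variance of the diameters with its permutation distribution. The test is meant for infinite dimensional covariates. Its power was examined only by simulation, with the covariate $\X(s)=Be^s$ for a uniform random variable $B$. These curves all lie on one line in $L_2[0,1]$.

Tests of heteroscedasticity with a real covariate typically detect alternatives that approach the null hypothesis like a power of $n$ (see, e.g., \citet{dette1998}). It is natural to ask whether the consistency theory of \citet{cc2017} can be strengthened to a guarantee of this kind for their test.

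The closest work on this question concerns the nearest neighbor two sample test of \citet{schilling1986} and \citet{henze1988}. \citet{chen2017} explained that graph based tests can lose power against scale alternatives in high dimension, because outer points find their neighbors among inner points. \citet{bhattacharya2020} obtained detection thresholds in $\R^d$. For $d\ge9$, he found directions in which the limiting power is zero for perturbations of size between $n^{-1/2+2/d}$ and $n^{-2/d}$. A growing number of neighbors was considered by \citet{kanekar2025}. These thresholds are for edge counts in a fixed finite dimension. For infinite dimensional data, \citet{hormann2025} studied a dependence coefficient built on the nearest neighbor graph, and \citet{gyorfi2026} studied the consistency of nearest neighbor regression. We do not know of an earlier detection threshold for a nearest neighbor test in infinite dimension.

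In this article, we show that the test of \citet{cc2017} has no polynomial guarantee for \emph{any} centered infinite dimensional Gaussian covariate in a Hilbert space. We keep the normal response model of their simulation, in which the dispersion increases with the norm of the covariate, and change the covariate. Among alternatives of size $n^{-c}\le a_n=o((\log n)^{-1/2})$, there is then a sharp threshold $a_n^*=n^{-o(1)}$. Below it the p-value tends to one, so the test rejects less often than it does under homoscedasticity. Above it the p-value tends to zero.

As in \citet{bhattacharya2020}, the threshold arises because a term linear in $a_n$ competes with a quadratic one. Two new ingredients are needed to identify these terms. The first is an asymptotic formula for the difference between the norm of a Gaussian observation and the norms of its neighbors, valid for every covariance spectrum. The second is an expansion of the variance of the diameter of a sample central region under unequal scales. We derive it from symmetry and scale equivariance, without a limit law for the diameter.

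The test and the model are described in Section~\ref{sec:2}. The nearest neighbors of a Gaussian sample are studied in Section~\ref{sec:3}. The threshold is obtained in Section~\ref{sec:4}, together with a modified test that avoids it. Section~\ref{sec:5} treats specific models, and Section~\ref{sec:6} discusses the scope of the results. The theorems are proved in Section~\ref{sec:7}, and the lemmas used there are proved in Appendix~\ref{sec:A}.

\section{The test and the local alternatives} \label{sec:2}
Fix $p\ge1$ and $0<r<1$. For a probability measure $\mu$ on $\R^p$, let $\rho(\w\,|\,\mu)$ be one of
\begin{gather*}
\inf_{\|\bu\|=1}\mu\{\bv\,|\,\bu^t\bv\ge\bu^t\w\},\qquad
1-\Big\|\int\frac{\w-\bv}{\|\w-\bv\|}\,\mu(\mathrm{d}\bv)\Big\|,\\
\Big[1+\sup_{\|\bu\|=1}\frac{|\bu^t\w-\mathrm{Med}_\mu(\bu)|}{\mathrm{MAD}_\mu(\bu)}\Big]^{-1}.
\end{gather*}
These are the halfspace depth \citep{tukey1975}, the spatial depth \citep{vardi2000} and the projection depth \citep{zuo2000}. Here $\mathbf 0/\|\mathbf 0\|=\mathbf 0$, and $\mathrm{Med}_\mu(\bu)$ and $\mathrm{MAD}_\mu(\bu)$ are the median and the median absolute deviation of the projection of $\mu$ on $\bu$. An interval of medians is represented by its midpoint.

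For $y=(\y_1,\ldots,\y_k)\in(\R^p)^k$, let $\mu_y$ be the empirical measure, and let $\alpha(y)$ be the $\lceil rk\rceil$-th largest of the numbers $\rho(\y_j\,|\,\mu_y)$. The sample $100r\%$ central region is
\[
D(y)=\{\w\,|\,\rho(\w\,|\,\mu_y)\ge\alpha(y)\}.
\]
Let $(\X_i,\Y_i)$, $i=1,\ldots,n$, be independent copies of $(\X,\Y)$, where $\X$ lies in a separable metric space and $\Y\in\R^p$. We assume that ties among distances between covariates have probability zero. Let $N_i$ be the set of indices of the $k=k_n$ covariates nearest to $\X_i$, including $i$ itself, and put $\Y_{N_i}=(\Y_j)_{j\in N_i}$. The estimated spread and the test statistic of \citet{cc2017} are
\[
\Delta_{n,i}=\diam\big(D(\Y_{N_i})\cap\{\Y_1,\ldots,\Y_n\}\big),\qquad
T_n=\frac1n\sum_{i=1}^n\Big(\Delta_{n,i}-\frac1n\sum_{j=1}^n\Delta_{n,j}\Big)^2 .
\]
They take $k=\lfloor(\log n)^2\rfloor+1$. We also consider the statistic $L_n$, defined like $T_n$ with $\log\Delta_{n,i}$ in place of $\Delta_{n,i}$.

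Let $\pi$ be a uniform random permutation independent of the data, and let $T_n^\pi$ be the statistic computed from the pairs $(\X_i,\Y_{\pi(i)})$. The p-value $\hat p(T_n)$ is the conditional probability of $T_n^\pi>T_n$ given the data. We use the same notation for other statistics. Our proofs use only the identity
\begin{equation}
\E\,\hat p(T_n)=\PP[T_n^\pi>T_n], \label{eq:pvalue}
\end{equation}
so they also cover p-values computed from any number of random permutations.

The model is
\begin{equation}
\Y=(1+a_ng(\X))^{1/2}\beps , \label{eq:model}
\end{equation}
where $a_n>0$, $g\ge0$, and $\beps$ is independent of $\X$ with law $F=N_p(\mathbf 0,\Sigma)$ for a positive definite $\Sigma$. The simulation in \citet{cc2017} has $g(\x)=\|\x\|$. Let $\Delta$ be the diameter of the set $\{\w\,|\,\rho(\w\,|\,F)\ge\alpha_0\}$, where $\alpha_0$ is chosen so that this set has $F$-probability $r$. For independent copies $\beps_j$ of $\beps$, define
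\[
v_k=\Var\big(\min\{\diam D(\beps_1,\ldots,\beps_k),\,2\Delta\}\big).
\]
This is the sampling variance of the diameter under homoscedasticity. It does not involve the covariate, and the truncation at $2\Delta$ acts with exponentially small probability.

\section{Nearest neighbors of Gaussian covariates} \label{sec:3}
Write $g_i=g(\X_i)$. The neighborhoods will affect the test through three quantities:
\begin{gather*}
B_n=\frac{1}{n(k-1)}\sum_{i=1}^n\sum_{j\in N_i}(g_i-g_j),\qquad
H_n=\frac{1}{n(k-1)}\sum_{i=1}^n\sum_{j\in N_i}(g_i-g_j)^2,\\
\omega_n=n^{-2}\,\#\{(i,j)\,|\,N_i\cap N_j\neq\emptyset\}.
\end{gather*}
If every observation belonged to the same number of neighborhoods, $B_n$ would be zero. We impose the following conditions.
\begin{enumerate}[label=(B\arabic*), ref=(B\arabic*)]
\item \label{b1}
$\X=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\e_j$, where $\{\e_j\}$ is an orthonormal basis of an infinite dimensional Hilbert space, the $\xi_j$ are independent standard normal variables, $\lambda_j>0$ and $\sum_j\lambda_j<\infty$.
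\item \label{b2}
$g(\x)=G(\|\x\|)$, where $G:[0,\infty)\to[0,\infty)$ is not constant and is twice differentiable with $G'$ and $G''$ bounded.
\item \label{b3}
$k\ge2$ and $\log k/\log n\to0$.
\end{enumerate}
Under \ref{b1}, $\|\X\|$ has support $[0,\infty)$ and has moments of all positive and negative orders. Hence $0<\Var g(\X)<\infty$, and
\[
\gamma=\E\Big[\frac{G'(\|\X\|)}{2\|\X\|}\Big]
\]
is finite. It is positive whenever $G$ is nondecreasing. For $t>0$, put
\begin{gather*}
\beta_j=\beta_j(t)=\frac{t\lambda_j}{1+t\lambda_j},\qquad
\sigma^2(t)=\sum_j\beta_j^2,\\
R(t)=\frac12\sum_j\big[\log(1+t\lambda_j)-\beta_j(1-\beta_j)\big].
\end{gather*}
Differentiation and the inequality $-\log(1-\beta)\ge\beta+\beta^2/2$ give
\begin{equation}
tR'(t)=\frac12\sum_j\beta_j^2(3-2\beta_j)\ge\frac{\sigma^2(t)}2,
\qquad R(t)\ge\frac34\sigma^2(t). \label{eq:R}
\end{equation}
Both $\sigma^2$ and $R$ increase continuously from $0$ to $\infty$. Define $t_n$ and $b_n$ by
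\[
R(t_n)=\log(n/k),\qquad b_n=\sigma^2(t_n)/t_n .
\]

\begin{theorem} \label{thm1}
Under \ref{b1}, \ref{b2} and \ref{b3}, we have $b_n\to0$, $b_n=n^{-o(1)}$, $H_n\pto0$ and
\[
B_n/b_n\pto\gamma .
\]
Further, there is an absolute constant $c_0>0$ such that $\E\,\omega_n\le n^{-c_0}$ for all sufficiently large $n$.
\end{theorem}

Thus the neighbors of an observation are on average closer to the origin than the observation is, by an amount that vanishes more slowly than any power of $n$. The overlap between neighborhoods, which controls the random fluctuations of the test statistic, is polynomially small.

That central points are chosen as neighbors unusually often is known as hubness \citep{radovanovic2010}. A related fact in information theory is that the first word of a random codebook to match a source string has an atypical empirical distribution (see \citet{kontoyiannis2006}). The distance to the nearest neighbor in a Gaussian sample was studied by \citet{dereich2003} and \citet{dereich2005}. Our proof uses exponential tilting and Fourier inversion, which are classical tools for small ball probabilities (see \citet{lifshits1997}). Here they are applied to a signed conditional mean, which can be much smaller than the fluctuations around it.

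\section{The detection threshold} \label{sec:4}
We add the requirement that the consistency theory of \citet{cc2017} places on nearest neighbor weights.
\begin{enumerate}[label=(B\arabic*), ref=(B\arabic*)]
\setcounter{enumi}{3}
\item \label{b4} $k/\log n\to\infty$.
\end{enumerate}
Their choice of $k$ satisfies \ref{b3} and \ref{b4}. Our first result does not need a Gaussian covariate. We write $x_n\asymp y_n$ if $x_n/y_n$ is eventually bounded away from $0$ and $\infty$.

\begin{theorem} \label{thm2}
Consider model \eqref{eq:model} with $\E g^2(\X)<\infty$ and any of the three depths. Suppose that \ref{b3} and \ref{b4} hold, $a_n\to0$, $a_n\max_{i\le n}g_i\pto0$ and $H_n\pto0$. Then $v_k\asymp1/k$, and
\begin{align*}
T_n-T_n^\pi&=\tfrac14\Delta^2a_n^2\Var g(\X)-(1-k^{-1})v_ka_nB_n+r_n,\\
L_n-L_n^\pi&=\tfrac14a_n^2\Var g(\X)+r_n',
\end{align*}
where $r_n$ and $r_n'$ are $o_P(a_n^2)+O_P(\omega_n^{1/2}+n^{-1/(9p)})$.
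\end{theorem}

The quadratic term is the signal that the test is designed to find. The linear term has a different source. The statistic $T_n$ contains the sampling variances of the estimated spreads. In the observed data these are determined by the dispersions at the points that serve as neighbors. After permutation they are determined by the dispersions at all points. When $B_n>0$, permuting the responses therefore increases the sampling variance.

The two terms balance at
\begin{equation}
a_n^*=\frac{4\gamma\,v_k\,b_n}{\Delta^2\Var g(\X)} . \label{eq:threshold}
\end{equation}

\begin{theorem} \label{thm3}
There is a constant $c>0$, depending only on $p$, with the following property. Consider model \eqref{eq:model} with any of the three depths. Suppose that \ref{b1}--\ref{b4} hold and that
\begin{equation}
a_n\ge n^{-c},\qquad a_n\sqrt{\log n}\to0. \label{eq:range}
\end{equation}
\begin{enumerate}[label=(\alph*)]
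\item If $\gamma>0$, then $a_n^*\asymp b_n/k=n^{-o(1)}$, and
\[
\hat p(T_n)\pto
\begin{cases}
1&\text{if }\ \limsup a_n/a_n^*<1,\\
0&\text{if }\ \liminf a_n/a_n^*>1.
\end{cases}
\]
\item If $\gamma<0$, then $\hat p(T_n)\pto0$.
\item For every value of $\gamma$, $\hat p(L_n)\pto0$.
\end{enumerate}
\end{theorem}

In part (a), $a_n^*=o(1/\log n)$, so the threshold lies inside the range \eqref{eq:range}. At $a_n=a_n^*/2$, the power at every fixed level tends to zero, although $n^\delta a_n\to\infty$ for all $\delta>0$. This is the sense in which no polynomial guarantee is possible.

The alternatives missed in part (a) are not intrinsically hard to detect. The covariance of $g(\X)$ and $\|\Y\|^2$ equals $a_n\operatorname{tr}(\Sigma)\Var g(\X)$ and can be estimated with error $O_P(n^{-1/2})$. Part (c) shows that they can also be detected without knowledge of $g$, from the same estimated spreads. The use of logarithms in comparing sample variances goes back to \citet{bartlett1946}. Here it makes the sampling variance independent of the local scale, which cancels the linear term.

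\section{Demonstration in specific models} \label{sec:5}
We first keep the response model and the number of neighbors of \citet{cc2017}, and compare several covariates.

\begin{corollary} \label{coro1}
In model \eqref{eq:model}, let $g(\x)=\|\x\|$ and $k=\lfloor(\log n)^2\rfloor+1$, and use any of the three depths.
\begin{enumerate}[label=(\alph*)]
\item If \ref{b1} holds with $\lambda_j\asymp j^{-\nu}$ for some $\nu>1$, then $a_n^*\asymp(\log n)^{-\nu-1}$.
\item If $\X$ is standard Brownian motion in $L_2[0,1]$, then $b_n\sim3/(32\log n)$ and
\[
a_n^*\sim\frac{3\,\E\|\X\|^{-1}}{16\,\Delta^2\Var\|\X\|}\cdot\frac{v_k}{\log n}\asymp(\log n)^{-3}.
\]
\item If $\X(s)=Be^s$ in $L_2[0,1]$ with $B$ uniform on $[0,1]$, then $\hat p(T_n)\pto0$ for every sequence satisfying \eqref{eq:range}.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm1} also gives an infinite dimensional counterpart of the threshold $n^{-2/d}$ of \citet{bhattacharya2020}. Suppose that the responses are labels $Y_i\in\{0,1\}$ with $\PP[Y_i=1\,|\,\X_i]=p_0+a_ng(\X_i)$. Let $U_n$ be the proportion of pairs $(i,j)$ with $j\in N_i\setminus\{i\}$ for which $Y_i=Y_j$. This is the statistic of \citet{schilling1986} and \citet{henze1988} with $k-1$ neighbors. In the next result, $k$ may be fixed.

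\begin{corollary} \label{coro2}
Suppose that \ref{b1}--\ref{b3} hold, $G$ is bounded, $\gamma>0$ and $1/2<p_0<1$. Put $a_n^\circ=(2p_0-1)\gamma b_n/(2\Var g(\X))$. There is an absolute constant $c>0$ such that, whenever $n^{-c}\le a_n\to0$, we have $\hat p(U_n)\pto1$ if $\limsup a_n/a_n^\circ<1$, and $\hat p(U_n)\pto0$ if $\liminf a_n/a_n^\circ>1$.
\end{corollary}

For Brownian motion, this threshold is of order $1/\log n$.

\section{Concluding remarks} \label{sec:6}
The results do not conflict with the consistency theorems or the simulations of \citet{cc2017}. They show that the power observed for curves lying on a line does not describe the local power for infinite dimensional Gaussian curves. For such curves and alternatives with $\gamma>0$, the boundary within the range \eqref{eq:range} is exactly \eqref{eq:threshold}.

Our statements are asymptotic, and we make no claim about the size of the effect in samples of a few hundred observations. We have not optimized the exponent $c$, and we do not describe the power for $a_n<n^{-c}$. In particular, we do not claim that $L_n$ has the best possible polynomial rate. Finally, model \eqref{eq:model} has normal errors and a constant center, so the responses are exchangeable given the covariates when $a_n=0$. The loss of power thus occurs in a setting where permutation is a valid way to calibrate the test. We have not studied either statistic when the center varies with the covariate.

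\section{Proofs and mathematical details} \label{sec:7}
The lemmas in this section are proved in Appendix~\ref{sec:A}. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed ingredients of the model, but not on $n$ or $k$. We write $\|\cdot\|_m$ for the $L_m$ norm of a random variable.

We begin with three lemmas for Theorem~\ref{thm1}. Let $P$ be the law of $\X$. For $\x=\sum_j\sqrt{\lambda_j}\xi_j\e_j$ and $\beta_j=\beta_j(t)$, define
\begin{align*}
\Xi(t,\x)&=\sum_j\beta_j^2(\xi_j^2-1),\\
M(t,\x)&=\sum_j\lambda_j\big[1-\beta_j-(1-\beta_j^2)\xi_j^2\big]
=-\frac{\sigma^2(t)}t-\frac1t\sum_j\beta_j(1+\beta_j)(\xi_j^2-1),\\
J(t,\x)&=\sum_j\lambda_j\beta_j(1-\beta_j)(1+2\xi_j^2)=\frac1t\sum_j\beta_j^2(1+2\xi_j^2).
\end{align*}
The second expressions follow from $\lambda_j(1-\beta_j)=\beta_j/t$. Since $t\beta_j'=\beta_j(1-\beta_j)$, we have $|t\,\partial_tM|\le J$ and $|t\,\partial_tJ|\le J$. Hence, with $\Lambda=\max\{\tau/t,t/\tau\}$,
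\begin{equation}
J(\tau,\x)\le\Lambda J(t,\x),\qquad |M(\tau,\x)-M(t,\x)|\le(\Lambda-1)J(t,\x). \label{eq:MJ}
\end{equation}
Let $\mathcal B(t,\x)$ be the closed ball with center $\x$ and squared radius
\[
\sum_j\lambda_j\big[(1-\beta_j)+(1-\beta_j)^2\xi_j^2\big],
\]
and let $\phi(t,\x)=P(\mathcal B(t,\x))$. This probability is continuous and strictly decreasing in $t$.

\begin{lemma} \label{lemma1}
Assume \ref{b1}. Let $\Z$ have the law $P$ conditioned on $\mathcal B(t,\x)$, and put $W=\|\Z\|^2-\|\x\|^2$. If $\sigma(t)$ exceeds an absolute constant, then for every $\x$,
\begin{enumerate}[label=(\alph*)]
\item $|\log\phi(t,\x)+R(t)|\le|\Xi(t,\x)|+\log\sigma(t)+2$,
\item $|\E W-M(t,\x)|\le CJ(t,\x)/\sigma(t)$,
\item $\E(W-M(t,\x))^2\le C(1+\|\x\|^2)\,(J(t,\x)/t)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma} \label{lemma2}
Assume \ref{b1} and \ref{b3}. Let $q\sim\mathrm{Beta}(k,n-k)$ be independent of $\X$. Let $A_n$ be the event that $\phi(\tau,\X)=q$ has a solution $\tau\in[t_n^{1/2},t_n^{3/2}]$, and on this event put $\Lambda=\max\{\tau/t_n,t_n/\tau\}$. Then $\PP[A_n^c]=o(t_n^{-2})$, and $\|(\Lambda-1)\mathbb I(A_n)\|_m\to0$ for every $m\ge1$.
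\end{lemma}

\begin{lemma} \label{lemma3}
Under \ref{b1} and \ref{b3}, $\E\,\omega_n\le n^{-c_0}$ for all sufficiently large $n$, where $c_0>0$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Write $t=t_n$, and note that $t\to\infty$. By dominated convergence, $b_n=\sum_j\lambda_j\beta_j(1-\beta_j)\to0$. Each of the infinitely many summands of $2R(t)$ is nonnegative and asymptotic to $\log t$. Therefore $R(t)/\log t\to\infty$ and $t=n^{o(1)}$. Since $b_n\ge1/t$ for large $n$, we get $b_n=n^{-o(1)}$. The assertion on $\omega_n$ is Lemma~\ref{lemma3}.

We next compute $\E B_n$. Given $\X_1$, the $P$-probabilities of the balls centered at $\X_1$ with radii $\|\X_j-\X_1\|$, $j\ge2$, are independent and uniform. Their $k$-th smallest value $q$ is $\mathrm{Beta}(k,n-k)$ and is independent of $\X_1$. Given $(\X_1,q)$, a covariate $\Z$ with index chosen uniformly from $N_1\setminus\{1\}$ has the law $P$ conditioned on the ball of probability $q$ centered at $\X_1$. Writing $\X=\X_1$, we have
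\[
\E B_n=\E[g(\X)-g(\Z)],\qquad \E H_n\le C\,\E\|\Z-\X\|^2 .
\]
The conditional expectation $\E[\|\Z-\X\|^2\,|\,\X,q]$ is at most $\|\X\|^2+\sum_j\lambda_j$. It tends to zero in probability, because $q\pto0$ and $P$ has full support. Hence $\E\|\Z-\X\|^2\to0$ and $H_n\pto0$.

Put $W=\|\Z\|^2-\|\X\|^2$ and $\delta=\|\Z\|-\|\X\|$. Then $|\delta|\le|W|/\|\X\|$ and $\delta=(W-\delta^2)/(2\|\X\|)$. By Taylor's theorem,
\begin{equation}
\Big|g(\Z)-g(\X)-\frac{G'(\|\X\|)}{2\|\X\|}W\Big|\le C\big(\|\X\|^{-2}+\|\X\|^{-3}\big)W^2. \label{eq:taylor}
\end{equation}
On $A_n$, the ball of probability $q$ is $\mathcal B(\tau,\X)$, and $\sigma(\tau)\ge\sigma(\sqrt t)\to\infty$. Lemma~\ref{lemma1} at $\tau$ and \eqref{eq:MJ} give, on $A_n$,
\begin{align*}
\big|\E[W\,|\,\X,q]-M(t,\X)\big|&\le\big(\Lambda-1+C\Lambda/\sigma(\sqrt t)\big)J(t,\X),\\
\E[W^2\,|\,\X,q]&\le2\big(|M(t,\X)|+\Lambda J(t,\X)\big)^2\\
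&\quad+C\Lambda(1+\|\X\|^2)\,(J(t,\X)/t)^{1/2}.
\end{align*}
For each fixed $m$, Minkowski's inequality gives $\|J(t,\X)\|_m=O(b_n)$. The moment inequality for sums of independent centered variables gives $\|M(t,\X)+b_n\|_m=O(\sigma(t)/t)=o(b_n)$. Also $b_n^2=o(b_n)$ and $(b_n/t)^{1/2}=b_n/\sigma(t)=o(b_n)$. By Lemma~\ref{lemma2} and H\"older's inequality,
\[
\big\|(\E[W\,|\,\X,q]+b_n)\mathbb I(A_n)\big\|_2=o(b_n),\qquad
\big\|\E[W^2\,|\,\X,q]\,\mathbb I(A_n)\big\|_2=o(b_n).
\]
Together with \eqref{eq:taylor} and the Cauchy--Schwarz inequality, this shows that the contribution of $A_n$ to $\E[g(\X)-g(\Z)]$ is $\gamma b_n+o(b_n)$. The contribution of $A_n^c$ is $O(\PP[A_n^c]^{1/2})=o(1/t)=o(b_n)$. Thus $\E B_n/b_n\to\gamma$.

It remains to bound the variance of $B_n$. Let $d_j=\#\{i\,|\,j\in N_i\}\ge1$ and $g^*=\max_ig_i$. Deleting $\X_j$ removes its own term from $nB_n$ and replaces one neighbor in $d_j-1$ other terms. This changes the sum by at most $d_jg^*$. Further,
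\[
\sum_jd_j^2=\sum_{i,i'}\#(N_i\cap N_{i'})\le kn^2\omega_n .
\]
The Efron--Stein inequality \citep[Chapter 3]{blm2013} and $\omega_n\le1$ give
\[
\Var B_n\le k\,\E[(g^*)^2\omega_n]\le k\,\|g^*\|_4^2\,(\E\,\omega_n)^{1/2}.
\]
Since $\|\X\|$ has Gaussian tails, $\|g^*\|_4=O(\sqrt{\log n})$. Hence $\Var B_n\le n^{-c_0/2+o(1)}=o(b_n^2)$.
\end{proof}

The next three lemmas are used for Theorem~\ref{thm2}. Put $D_\alpha=\{\w\,|\,\rho(\w\,|\,F)\ge\alpha\}$. Let $\mathcal A$ consist of all closed halfspaces and all the sets $D_\alpha$. The latter are nested, so $\mathcal A$ is a VC class. Define
\[
d(y)=\sup_{A\in\mathcal A}|\mu_y(A)-F(A)|.
\]

\begin{lemma} \label{lemma4}
There is $d_0>0$ such that the following hold for all large $k$ whenever $d(y)\le d_0$.
\begin{enumerate}[label=(\alph*)]
\item $|\diam D(y)-\Delta|\le Cd(y)\le\Delta/2$ and $\max_j\|\y_j\|\ge c$. The set $D(y)$ contains a fixed ball and is contained in another fixed ball.
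\item If $0<\eta\le1/2$ and the points $\y_j$ are at mutual distances at least $\eta$, then every point of $D(y)$ is within distance $C\eta$ of the center of a ball of radius $c\eta^3$ contained in $D(y)$.
\end{enumerate}
\end{lemma}

Let $S(y)$ be the middle one of the three numbers
\[
k^{-1}\max_j\|\y_j\|,\qquad \diam D(y),\qquad k\max_j\|\y_j\|.
\]
The function $S$ is symmetric in its $k$ arguments, and $S(e^\theta y)=e^\theta S(y)$. Let $(S^*,\Delta^*)$ stand for either $(S,\Delta)$ or $(\log S,\log\Delta)$. Let $m^*$ and $v^*$ be the mean and the variance of $S^*(\beps_1,\ldots,\beps_k)$, and let $F_\theta$ be the law of $e^\theta\beps$.

\begin{lemma} \label{lemma5}
There is $\theta_0>0$ such that the following hold for all large $k$ and independent $\y_1,\ldots,\y_k$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that the law of each $\y_j$ is a mixture of the laws $F_\theta$, $|\theta|\le\theta_0$. Then, with probability at least $1-Ce^{-ck}$, we have $d(y)\le d_0$ and $S(y)=\diam D(y)$. Also $\|S^*(y)-\Delta^*\|_8\le C(k^{-1/2}+\delta)$, where $\delta$ is the total variation distance between $F$ and the average of the $k$ laws.
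\item Let $\eta_1,\ldots,\eta_k\in[-\theta_0,\theta_0]$ have mean zero and mean square $s^2$. If $\y_j\sim F_{\eta_j}$, then
\[
|\E S^*(y)-m^*|\le Cs,\qquad|\Var S^*(y)-v^*|\le Cs^2 .
\]
\item Let $\eta_1,\ldots,\eta_n\in[-\theta_0,\theta_0]$ have mean zero and mean square $s^2$. If each $\y_j$ has law $n^{-1}\sum_iF_{\eta_i}$, then $|\Var S^*(y)-v^*|\le Cs^2(k^{-1/2}+s^2)$.
\item For $S^*=S$, we have $|v^*-v_k|\le Ce^{-ck}$ and $v^*\asymp1/k$.
\end{enumerate}
\end{lemma}

\begin{lemma} \label{lemma6}
Assume \ref{b3} and \ref{b4}. Let $N_1,\ldots,N_n$ be nonrandom index sets of size $k$, and let $\Y_j\sim F_{\theta_j}$ be independent with $|\theta_j|\le\theta_0$. Replacing every $\Delta_{n,i}$ by $S(\Y_{N_i})$ changes $T_n$ and $L_n$ by $O_P(n^{-1/(9p)})$, uniformly in the sets $N_i$ and the numbers $\theta_j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The order of $v_k$ is given by Lemma~\ref{lemma5}(d). Write $a=a_n$ and $\theta_j=\frac12\log(1+ag_j)$, so that $\vartheta=\max_j\theta_j\pto0$. We condition on the covariates and work on the event $\vartheta\le\theta_0$. The responses are then independent with laws $F_{\theta_j}$. By Lemma~\ref{lemma6}, applied to the observed sample and, given $\pi$, to the permuted sample, we may use $S$ in place of $\Delta_{n,i}$. Define
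\[
\bar g=\frac1n\sum_jg_j,\qquad \bar g_i=\frac1k\sum_{j\in N_i}g_j,\qquad
\bar\theta_i=\frac1k\sum_{j\in N_i}\theta_j,\qquad
s_i^2=\frac1k\sum_{j\in N_i}(\theta_j-\bar\theta_i)^2 .
\]
Since $|\theta_i-\theta_j|\le a|g_i-g_j|/2$, we have
\begin{equation}
\frac1n\sum_is_i^2\le a^2H_n,\qquad
\frac1n\sum_i(\bar g_i-g_i)^2\le H_n,\qquad
\frac1{nk}\sum_i\sum_{j\in N_i}g_j^2=O_P(1). \label{eq:local}
\end{equation}
The last bound uses $g_j^2\le2g_i^2+2(g_j-g_i)^2$.

\emph{The observed sample.} Let $m_i$ and $V_i$ be the conditional mean and variance of $S_i=S(\Y_{N_i})$, and take $S^*=S$. Variables $S_i$ with disjoint neighborhoods are conditionally independent, and their eighth moments are bounded by Lemma~\ref{lemma5}(a). Chebyshev's inequality for the averages of $S_i$ and of $S_i^2$ yields
\begin{equation}
T_n=\frac1n\sum_i\Big(m_i-\frac1n\sum_jm_j\Big)^2+\frac1n\sum_iV_i+O_P(\omega_n^{1/2}). \label{eq:Tn}
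\end{equation}
By scale equivariance and Lemma~\ref{lemma5}(b),
\begin{equation}
m_i=e^{\bar\theta_i}\big(m^*+O(s_i)\big),\qquad V_i=e^{2\bar\theta_i}\big(v^*+O(s_i^2)\big). \label{eq:mv}
\end{equation}
Now $e^{\bar\theta_i}=1+\frac12a\bar g_i(1+O(\vartheta))$. By \eqref{eq:local}, the mean square over $i$ of $m_i-m^*(1+ag_i/2)$ is $o_P(a^2)$. As $m^*\to\Delta$, the first term in \eqref{eq:Tn} is $\frac14\Delta^2a^2\Var g(\X)+o_P(a^2)$. For the second term, we use
\[
e^{2\bar\theta_i}=1+a\bar g_i+O\Big(\frac{a^2}k\sum_{j\in N_i}g_j^2\Big),\qquad
\frac1n\sum_i\bar g_i=\bar g-(1-k^{-1})B_n ,
\]
together with \eqref{eq:local} and $v^*\to0$. We obtain
\begin{equation}
T_n=\tfrac14\Delta^2a^2\Var g(\X)+v^*\big(1+a\bar g-(1-k^{-1})aB_n\big)+o_P(a^2)+O_P(\omega_n^{1/2}). \label{eq:obs}
\end{equation}

\emph{The permuted sample.} Let $\hat F=n^{-1}\sum_jF_{\theta_j}$. If $N_i\cap N_{i'}=\emptyset$, the $2k$ indices $\pi(j)$, $j\in N_i\cup N_{i'}$, are a sample without replacement. Their law is within total variation distance $2k^2/n$ of sampling with replacement. The corresponding responses therefore have a joint law within the same distance of $\hat F^{\otimes2k}$. The eighth moments of $S$ are bounded under both laws. So, for $l=1,2$, the $l$-th powers of the two values of $S$ have covariance $O(k/\sqrt n)$, and each has a mean within $O(k/\sqrt n)$ of the mean under $\hat F^{\otimes k}$. By Chebyshev's inequality,
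\[
T_n^\pi=\Var_{\hat F^{\otimes k}}(S)+O_P\big((\omega_n+k/\sqrt n)^{1/2}\big).
\]
Let $\bar\theta$ be the mean of $\theta_1,\ldots,\theta_n$. Apply Lemma~\ref{lemma5}(c) with $\eta_j=\theta_j-\bar\theta$, for which $s^2=O_P(a^2)$. It gives
\[
\Var_{\hat F^{\otimes k}}(S)=e^{2\bar\theta}\big(v^*+o_P(a^2)\big)=v^*(1+a\bar g)+o_P(a^2).
\]
Subtract the expansion of $T_n^\pi$ from \eqref{eq:obs}. Since $|B_n|\le H_n^{1/2}$, Lemma~\ref{lemma5}(d) and \ref{b4} allow us to replace $v^*$ by $v_k$. This proves the first expansion.

\emph{The logarithmic statistic.} For $S^*=\log S$, a change of scale only adds a constant. Hence \eqref{eq:mv} becomes $m_i=\bar\theta_i+m^*+O(s_i)$ and $V_i=v^*+O(s_i^2)$, while the variance under $\hat F^{\otimes k}$ is $v^*+o_P(a^2)$. The same two applications of Chebyshev's inequality give the second expansion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
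Take $c=\frac13\min\{c_0/2,1/(9p)\}$. We have $\max_ig_i=O_P(\sqrt{\log n})$, so Theorem~\ref{thm2} applies by \eqref{eq:range} and Theorem~\ref{thm1}. Its remainders are $o_P(a_n^2)+O_P(n^{-3c})=o_P(a_n^2)$. Thus $\PP[L_n>L_n^\pi]\to1$, and (c) follows from \eqref{eq:pvalue}. If $\gamma\ne0$, then $B_n=\gamma b_n(1+o_P(1))$, and
\[
T_n-T_n^\pi=\tfrac14\Delta^2\Var g(\X)\,a_n\big(a_n-a_n^*+o_P(a_n+|a_n^*|)\big).
\]
In each case of (a) and (b), $|a_n-a_n^*|/(a_n+|a_n^*|)$ is eventually bounded away from zero. Hence $T_n-T_n^\pi$ has the sign of $a_n-a_n^*$ with probability tending to one. The limits of the p-value follow from \eqref{eq:pvalue}. The order of $a_n^*$ follows from $v_k\asymp1/k$, \ref{b3} and Theorem~\ref{thm1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro1}]
The summands of $\sigma^2(t)$ and $R(t)$ are increasing functions of $t\lambda_j$. They are of quadratic order near zero and grow at most logarithmically. In (a), comparison with integrals gives $\sigma^2(t)\asymp R(t)\asymp t^{1/\nu}$. So $t_n\asymp(\log n)^\nu$ and $b_n\asymp(\log n)^{1-\nu}$, which proves (a).

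For Brownian motion, $\lambda_j=\pi^{-2}(j-1/2)^{-2}$, and the same comparison gives
\begin{gather*}
\sigma^2(t)\sim\frac{\sqrt t}\pi\int_0^\infty\frac{\mathrm du}{(1+u^2)^2}=\frac{\sqrt t}4,\\
R(t)\sim\frac{\sqrt t}{2\pi}\int_0^\infty\Big[\log(1+u^{-2})-\frac{u^2}{(1+u^2)^2}\Big]\mathrm du=\frac{3\sqrt t}8 .
\end{gather*}
Thus $\sqrt{t_n}\sim\frac83\log n$ and $b_n\sim3/(32\log n)$. Since $\gamma=\frac12\E\|\X\|^{-1}$, part (b) follows from \eqref{eq:threshold}.

In (c), each $N_i$ consists of $k$ consecutive points on a bounded segment and contains $i$. Hence $\omega_n\le4k/n$. Each gap between consecutive points is spanned by at most $2k$ neighborhoods, so $|B_n|+H_n\le Ck/n$. Theorem~\ref{thm2} gives $T_n-T_n^\pi=\frac14\Delta^2a_n^2\Var g(\X)+o_P(a_n^2)$, and \eqref{eq:pvalue} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro2}]
Put $\bar p=p_0+a_n\bar g$ and $u_i=g_i-\bar g$. Given the covariates, the probability that $Y_i=Y_j$ for $i\ne j$ is
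\[
\bar p^2+(1-\bar p)^2+(2\bar p-1)a_n(u_i+u_j)+2a_n^2u_iu_j .
\]
Over the pairs defining $U_n$, the averages of $u_i$, $u_j$ and $u_iu_j$ are $0$, $-B_n$ and $\Var g(\X)+o_P(1)$, the last because $H_n\pto0$. The statistic $U_n$ is an average of $n$ terms in $[0,1]$, and its $i$-th term depends only on the labels with indices in $N_i$. As in the proof of Theorem~\ref{thm2}, $U_n$ is within $O_P(\omega_n^{1/2})$ of its conditional mean, and $U_n^\pi$ is within $O_P(\omega_n^{1/2}+k/\sqrt n)$ of $\bar p^2+(1-\bar p)^2$. With $c=\min\{c_0,1\}/6$, Theorem~\ref{thm1} gives
\[
U_n-U_n^\pi=2\Var g(\X)\,a_n\big(a_n-a_n^\circ+o_P(a_n+a_n^\circ)\big),
\]
and we conclude by \eqref{eq:pvalue}.
\end{proof}

\appendix

\section{Additional mathematical details} \label{sec:A}
We use the following consequence of Lemma 1 of \citet{laurent2000}. If the $\xi_j$ are independent standard normal variables and $0\le w_j\le1$ with $0<\sum_jw_j^2<\infty$, then for $x>0$,
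\begin{equation}
\PP\Big[\Big|\sum_jw_j(\xi_j^2-1)\Big|\ge x\Big]\le2\exp\Big(-\frac1{16}\min\Big\{\frac{x^2}{\sum_jw_j^2},\,x\Big\}\Big). \label{eq:LM}
\end{equation}
Let $K_t(\x,\cdot)$ be the probability measure whose density with respect to $P$ is proportional to $\exp(-t\|\z-\x\|^2/2)$. Write $\z=\sum_j\sqrt{\lambda_j}\zeta_j\e_j$. Completing the square shows that under $K_t(\x,\cdot)$,
\begin{equation}
\zeta_j=\beta_j\xi_j+\sqrt{1-\beta_j}\,\xi_j' \label{eq:tilt}
\end{equation}
with independent standard normal $\xi_j'$. The logarithm of the density is
\begin{equation}
I_t(\x,\z)=\frac12\sum_j\big[\log(1+t\lambda_j)+\beta_j\xi_j^2\big]-U, \label{eq:info}
\end{equation}
where
\[
U=\frac t2\|\z-\x\|^2=\frac12\sum_j\beta_j\big(\xi_j'-\sqrt{1-\beta_j}\,\xi_j\big)^2 .
\]

\begin{proof}[Proof of Lemma~\ref{lemma1}]
We omit the arguments $(t,\x)$ and write $\E_K$ for expectation under $K_t(\x,\cdot)$. Under this law, $U$ has mean $U_0=\frac12\sum_j\beta_j(1+(1-\beta_j)\xi_j^2)$ and variance
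\[
V=\sigma^2/2+V',\qquad V'=\sum_j\beta_j^2(1-\beta_j)\xi_j^2 .
\]
The ball $\mathcal B$ is the set $\{U\le U_0\}$. Put $h=\E_K[e^{U-U_0}\mathbb I(U\le U_0)]\le1$. By \eqref{eq:info}, the law of $\Z$ has density $h^{-1}e^{U-U_0}\mathbb I(U\le U_0)$ with respect to $K_t(\x,\cdot)$, and
\begin{equation}
-\log\phi=R+\Xi/2-\log h. \label{eq:phi}
\end{equation}
The characteristic function of $U-U_0$ is
\[
\chi(u)=\prod_j(1-\mathrm iu\beta_j)^{-1/2}\exp\Big(-\frac{\mathrm iu\beta_j}2-\frac{u^2\beta_j^2(1-\beta_j)\xi_j^2}{2(1-\mathrm iu\beta_j)}\Big).
\]
Since $(1+u^2)^{\beta_j^2}\le1+u^2\beta_j^2\le1+u^2$, we have
\[
|\chi(u)|\le(1+u^2)^{-\sigma^2/4}\exp\Big(-\frac{u^2V'}{2(1+u^2)}\Big).
\]
For $\sigma^2\ge16$, this is at most $e^{-u^2V/4}$ when $|u|\le1$, and at most $(1+u^2)^{-2}e^{-V/8}$ when $|u|\ge1$. In particular, $\int|u\chi(u)|\,\mathrm du\le C/V$. Also $\log\chi(u)=-u^2V/2+O(|u|^3V)$ for $|u|\le1/2$, with an absolute constant.

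The number $h$ is the density at zero of the sum of $U-U_0$ and an independent standard exponential variable. By Fourier inversion,
\[
h=\frac1{2\pi}\int\frac{\chi(u)}{1-\mathrm iu}\,\mathrm du .
\]
After the substitution $u\mapsto u/\sqrt V$, the preceding bounds show that $h\sqrt V\to(2\pi)^{-1/2}$ as $\sigma\to\infty$, uniformly in $\x$ and in the eigenvalues. So $h\ge1/(3\sqrt V)$ when $\sigma$ exceeds an absolute constant. As $V\le\frac32\sigma^2+|\Xi|$, we get $0\le-\log h\le\log\sigma+|\Xi|/2+2$. Part (a) now follows from \eqref{eq:phi}.

By \eqref{eq:tilt}, $\E_KW=M$, where $W=\|\z\|^2-\|\x\|^2$. Multiplication of the density by $e^{\mathrm iuU}$ replaces $t$ by $t(1-\mathrm iu)$ in each coordinate. Evaluating the Gaussian integrals gives
\[
\E_K\big[(W-M)e^{\mathrm iu(U-U_0)}\big]=\chi(u)\sum_j\lambda_j\big[\beta_j-\tilde\beta_j+(\tilde\beta_j^2-\beta_j^2)\xi_j^2\big],
\]
where $\tilde\beta_j=\beta_j(t(1-\mathrm iu))$. We have $|\tilde\beta_j|\le1$ and $|\tilde\beta_j-\beta_j|\le|u|\beta_j(1-\beta_j)$. The modulus of the last sum is therefore at most $|u|J$. Apply the same inversion formula to the signed measure with density $W-M$. This yields
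\[
|\E W-M|=\frac1h\big|\E_K[(W-M)e^{U-U_0}\mathbb I(U\le U_0)]\big|
\le\frac J{2\pi h}\int|u\chi(u)|\,\mathrm du\le\frac{CJ}{\sqrt V}.
\]
Since $V\ge\sigma^2/2$, part (b) follows.

Finally, $\lambda_j(1-\beta_j)\le1/t$, so
\[
\E_K(W-M)^2=\sum_j\lambda_j^2\big[2(1-\beta_j)^2+4\beta_j^2(1-\beta_j)\xi_j^2\big]\le\frac{2\sum_j\lambda_j+4\|\x\|^2}t .
\]
The density of $\Z$ with respect to $K_t(\x,\cdot)$ is at most $3\sqrt V\le3\sqrt{tJ}$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma2}]
Write $t=t_n$ and $\sigma_*=\sigma(\sqrt t)$, so that $\sigma_*\to\infty$. Since $\E q=k/n$ and $\E q^{-1}=(n-1)/(k-1)\le2n/k$, Markov's inequality gives
\begin{equation}
\PP[|\log(nq/k)|\ge x]\le3e^{-x}. \label{eq:q}
\end{equation}
Fix $\eta>0$. Let $\eta\le u\le\frac12\log t$, let $t'=te^{u}$ or $t'=te^{-u}$, and put $\Gamma=|R(t')-R(t)|$. The function $\sigma^2$ is increasing and satisfies $\sigma^2(t'e^{-v})\ge e^{-2v}\sigma^2(t')$ for $v\ge0$. Integration of \eqref{eq:R} therefore gives, for both choices of $t'$,
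\begin{equation}
\Gamma\ge u\sigma_*^2/2,\qquad\Gamma\ge(1-e^{-2\eta})\sigma^2(t')/4 . \label{eq:Gamma}
\end{equation}
Suppose that $\phi(\tau,\X)=q$ has no solution in $[te^{-u},te^u]$. Then $\phi(te^u,\X)>q$ or $\phi(te^{-u},\X)<q$. Recall that $R(t)=\log(n/k)$. For the corresponding $t'$, Lemma~\ref{lemma1}(a) implies
\[
|\Xi(t',\X)|+|\log(nq/k)|\ge\Gamma-\log\sigma(t')-2\ge\Gamma/2 .
\]
The last inequality holds for large $n$, uniformly in $u$, by \eqref{eq:Gamma} and $\sigma(t')\ge\sigma_*$. By \eqref{eq:LM}, \eqref{eq:q} and \eqref{eq:Gamma}, the probability that there is no solution in $[te^{-u},te^u]$ is at most $10\exp(-c_\eta u\sigma_*^2)$, where $c_\eta>0$ depends only on $\eta$.

Taking $u=\frac12\log t$ gives $\PP[A_n^c]=o(t^{-2})$. Integration over $u$ gives
\[
\E[(\Lambda-1)^m\mathbb I(A_n)]\le(e^\eta-1)^m+10m\int_\eta^\infty e^{(m-c_\eta\sigma_*^2)u}\,\mathrm du=(e^\eta-1)^m+o(1).
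\]
Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma3}]
All constants in this proof are absolute. Choose $t$ so that $R=R(t)=0.9\log n$. Draw $\X$ from $P$, and then $\Z$ from $K_t(\X,\cdot)$. By \eqref{eq:info},
\[
I_t(\X,\Z)-R=\frac12\sum_j\beta_j(\xi_j^2-1)-\frac12\sum_j\beta_j(2-\beta_j)\big((\xi_j'')^2-1\big),
\]
where $\xi_j''=(\xi_j'-\sqrt{1-\beta_j}\,\xi_j)/\sqrt{2-\beta_j}$ are independent standard normal variables. Apply \eqref{eq:LM} to each sum, and use $\sigma^2(t)\le4R/3$. This gives $\PP[|I_t(\X,\Z)-R|>0.05R]\le4e^{-cR}$. By Markov's inequality, the set
\[
\mathcal G=\big\{\x\,\big|\,K_t(\x,\{\z\,|\,|I_t(\x,\z)-R|\le0.05R\})\ge1/2\big\}
\]
satisfies $P(\mathcal G^c)\le8e^{-cR}$.

For $\x\in\mathcal G$, the set $\mathcal C(\x)=\{\z\,|\,I_t(\x,\z)\ge0.95R\}$ is a ball centered at $\x$, and
\[
P(\mathcal C(\x))\ge\tfrac12e^{-1.05R}=\tfrac12n^{-0.945}.
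\]
The ball around $\X_1$ that reaches the $k$-th nearest of the other covariates has expected $P$-probability $k/n$. By Markov's inequality, outside an event of probability $8e^{-cR}+2kn^{-0.055}$, we have $\X_1\in\mathcal G$ and $\X_j\in\mathcal C(\X_1)$ for all $j\in N_1$. The same holds for $\X_2$. Also, $\PP[1\in N_2\text{ or }2\in N_1]\le2k/n$. Hence
\[
\PP[N_1\cap N_2\ne\emptyset]\le\frac{2k}n+16e^{-cR}+4kn^{-0.055}+n\,\PP[\X_3\in\mathcal C(\X_1)\cap\mathcal C(\X_2)].
\]
Since $\mathbb I(\z\in\mathcal C(\x))\le e^{I_t(\x,\z)-0.95R}$, the last probability is at most $e^{-1.9R}\int f^2\,\mathrm dP$, where $f(\z)=\int e^{I_t(\x,\z)}P(\mathrm d\x)$ is the density of $\Z$ with respect to $P$. By \eqref{eq:tilt}, the coordinates $\zeta_j$ of $\Z$ are independent centered normal variables with variances $1-\beta_j(1-\beta_j)$. Using $\beta_j(1-\beta_j)\le1/4$ and \eqref{eq:R}, we get
\[
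\int f^2\,\mathrm dP=\prod_j\big(1-\beta_j^2(1-\beta_j)^2\big)^{-1/2}\le e^{8\sigma^2(t)/15}\le e^{0.72R}.
\]
So the last term in the bound is at most $ne^{-1.18R}=n^{-0.062}$. The lemma follows from $\E\,\omega_n\le n^{-1}+\PP[N_1\cap N_2\neq\emptyset]$ and \ref{b3}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma4}]
Part (a) is a quantitative form of the usual enclosure of a sample region between two population regions (cf.\ \citet{cc2017} and \citet{brunel2019}). Write $d=d(y)$. We first show that for small $d$,
\begin{equation}
\sup_\w|\rho(\w\,|\,\mu_y)-\rho(\w\,|\,F)|\le Cd . \label{eq:depth}
\end{equation}
This is immediate for the halfspace depth. For the spatial depth, note that $\bv/\|\bv\|$ is a fixed multiple of the average of $\operatorname{sign}(\bu^t\bv)\bu$ over unit vectors $\bu$, and that the sign is a difference of indicators of two closed halfspaces. For the projection depth, all projected distribution functions of $\mu_y$ are within $d$ of those of $F$. So $\mathrm{Med}_{\mu_y}(\bu)=O(d)$ and $\mathrm{MAD}_{\mu_y}(\bu)=(1+O(d))\mathrm{MAD}_F(\bu)$ uniformly in $\bu$. Hence $\rho(\w\,|\,\mu_y)=(1+O(d))\rho(\w\,|\,F)$ uniformly in $\w$.

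In all three cases, $\rho(\w\,|\,F)=\psi(\|\Q(\w)\|)$, where $\psi$ has a continuous negative derivative and $\Q$ is a diffeomorphism onto $\R^p$ or onto the open unit ball. For the halfspace and projection depths, $\Q(\w)=\Sigma^{-1/2}\w$. For the spatial depth, $\Q$ is the gradient of $\E\|\w-\beps\|$. This function is smooth with positive definite Hessian, and it remains coercive after subtraction of $\bu^t\w$ with $\|\bu\|<1$, which gives the claim. It follows that, near $\alpha_0$, the function $\alpha\mapsto\diam D_\alpha$ is Lipschitz and $\alpha\mapsto F(D_\alpha)$ has a continuous negative derivative.

Consequently, $\mu_y(D_{\alpha_0+Cd})<r\le\mu_y(D_{\alpha_0-Cd})$ for a suitable $C$ and small $d$. The $\lceil rk\rceil$-th largest of the numbers $\rho(\y_j\,|\,F)$ is thus within $Cd$ of $\alpha_0$. By \eqref{eq:depth}, with a larger $C$,
\begin{equation}
|\alpha(y)-\alpha_0|\le Cd,\qquad D_{\alpha_0+Cd}\subseteq D(y)\subseteq D_{\alpha_0-Cd}. \label{eq:sandwich}
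\end{equation}
Further, if $d_0$ is small, at most $k/4$ of the points lie outside a fixed large cube, and at most $k/4$ lie within a fixed small distance of any given hyperplane. These facts prove (a).

For the halfspace depth, the projection depth, and the spatial depth with $p=1$, the set $D(y)$ is convex. If $\w\in D(y)$ and $\mathcal B_0$ is the fixed ball inside $D(y)$, then $(1-\eta)\w+\eta\mathcal B_0\subseteq D(y)$. This proves (b) in these cases.

It remains to treat the spatial depth with $p\ge2$. Put
\[
f(\w)=\frac1k\sum_j\|\w-\y_j\|,\qquad
\Q_y(\w)=\frac1k\sum_j\frac{\w-\y_j}{\|\w-\y_j\|},\qquad\kappa=1-\alpha(y).
\]
Then $D(y)=\{\|\Q_y\|\le\kappa\}$, and $\kappa$ is bounded away from $0$ and $1$. The subdifferential of $f$ is $\{\Q_y(\w)\}$ away from the data points. At a data point, it is the ball of radius $1/k$ around $\Q_y(\w)$. Along a line, the second derivative of $\|\w-\y_j\|$ is the squared distance of $\y_j$ from the line divided by $\|\w-\y_j\|^3$. Every line lies in a hyperplane. By the two counts above, $f$ is therefore strongly convex on every fixed ball, with a modulus bounded below.

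Let $\w\in D(y)$, and let $\w_1$ minimize $\bv\mapsto f(\bv)-(1-\eta)\Q_y(\w)^t\bv$. Then $(1-\eta)\Q_y(\w)$ is a subgradient of $f$ at $\w_1$. So $\|\Q_y(\w_1)\|\le\kappa+1/k$, and $\w_1$ lies in a fixed ball by \eqref{eq:depth} and \eqref{eq:sandwich}. Strong convexity gives $\|\w_1-\w\|\le C\eta$.

Let $\y_l$ be a data point nearest to $\w_1$. All the others are at distance at least $\eta/2$ from $\w_1$. Let $\Q'$ be $\Q_y$ with its $l$-th summand omitted. There is a unit vector $\e$ such that $\w_1-\y_l$ is a nonnegative multiple of $\e$ and
\[
\|\Q'(\w_1)+\e/k\|\le(1-\eta)\kappa .
\]
If $\w_1\ne\y_l$, take the direction of $\w_1-\y_l$. If $\w_1=\y_l$, take $\e$ opposite to $\Q'(\w_1)$, or arbitrary when that vector is zero, and use $\|\Q'(\w_1)\|\le(1-\eta)\kappa+1/k$ and $1/k\le\kappa/2$.

Put $c_1=\kappa/10$, and let $\|\bv-\w_1-c_1\eta^2\e\|\le c_1^2\eta^3$. The directions of two nonzero vectors $\bu_1$ and $\bu_2$ differ by at most $2\|\bu_1-\bu_2\|/\|\bu_2\|$. Hence $\|\Q'(\bv)-\Q'(\w_1)\|\le8c_1\eta$, and the direction of $\bv-\y_l$ is within $2c_1\eta$ of $\e$. Therefore $\|\Q_y(\bv)\|\le(1-\eta)\kappa+10c_1\eta=\kappa$. The ball of all such $\bv$ lies in $D(y)$, which proves (b).
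\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma5}]
The density of $F_\theta$ with respect to $F$ is
\[
\ell_\theta(\w)=\exp\big(-p\theta+\tfrac12(1-e^{-2\theta})\w^t\Sigma^{-1}\w\big).
\]
Near $\theta=0$, it is twice continuously differentiable as a map into $L_2(F)$. So, for small $\theta_0$ and $|\theta|\le\theta_0$,
\begin{equation}
\|\ell_\theta-1-\theta\dot\ell\|_2\le C\theta^2,\qquad\text{where }\ \dot\ell(\w)=\w^t\Sigma^{-1}\w-p . \label{eq:score}
\end{equation}
We also take $\theta_0$ so small that these laws $F_\theta$ are within total variation distance $d_0/2$ of $F$.

(a) We have $d(y)\le\delta+Z$, where $Z=\sup_{A\in\mathcal A}|\mu_y(A)-\E\mu_y(A)|$. Symmetrization and the entropy bound for VC classes give $\E Z\le Ck^{-1/2}$. The bounded differences inequality gives $\PP[Z\ge\E Z+x]\le e^{-2kx^2}$. Both bounds need only independence (see \citet[Chapters 6 and 13]{blm2013}). Since $\delta\le d_0/2$, the event that $d(y)\le d_0$ and $\max_j\|\y_j\|\le\sqrt k$ has probability at least $1-Ce^{-ck}$. On this event, Lemma~\ref{lemma4}(a) gives $S=\diam D(y)$ and $|S^*-\Delta^*|\le Cd(y)$ for large $k$. By the definition of $S$, the sixteenth moment of $S^*$ grows at most polynomially in $k$. The complementary event therefore contributes $O(e^{-ck})$ to $\|S^*-\Delta^*\|_8$. This proves (a).

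(b) By \eqref{eq:score}, $\delta\le Cs$. If $ks^2>1$, then (a) shows that $\|S^*-\Delta^*\|_2\le Cs$, both under the given laws and under $F^{\otimes k}$. The two bounds follow.

Now let $ks^2\le1$, and take norms under $F^{\otimes k}$. Expand the likelihood ratio $\mathcal L=\prod_j\ell_{\eta_j}(\y_j)$ in products of the centered variables $\ell_{\eta_j}(\y_j)-1$. These products are orthogonal. With $e_j=\|\ell_{\eta_j}-1\|_2^2\le C\eta_j^2$, those having at least two factors have total squared norm
\[
\prod_j(1+e_j)-1-\sum_je_j\le C(ks^2)^2 .
\]
Together with \eqref{eq:score}, this gives
\[
\Big\|\mathcal L-1-\sum_j\eta_j\dot\ell(\y_j)\Big\|_2\le Cks^2 .
\]
If $\Psi(y)$ is symmetric in its $k$ arguments, its inner product with $\dot\ell(\y_j)$ does not depend on $j$. As $\sum_j\eta_j=0$, the linear term does not contribute to the expectation of $\Psi\mathcal L$. Hence the expectations of $\Psi$ under the given laws and under $F^{\otimes k}$ differ by at most $Cks^2\|\Psi\|_2$. By (a), the norms of $\Psi=S^*-m^*$ and $\Psi=(S^*-m^*)^2$ are $O(k^{-1/2})$ and $O(k^{-1})$. We obtain
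\[
|\E S^*-m^*|\le C\sqrt k\,s^2\le Cs,\qquad|\E(S^*-m^*)^2-v^*|\le Cs^2,
\]
which proves (b).

(c) By \eqref{eq:score} and $\sum_i\eta_i=0$, the density of the mixture with respect to $F$ is within $Cs^2$ of $1$ in $L_2(F)$. In particular, $\delta\le Cs^2$. If $ks^4>1$, both variances are $O(s^4)$ by (a). If $ks^4\le1$, the likelihood ratio of the sample satisfies $\|\mathcal L-1\|_2^2\le(1+Cs^4)^k-1\le C'ks^4$. The Cauchy--Schwarz inequality, with the same two functions $\Psi$, gives $|\E S^*-m^*|\le Cs^2$ and $|\E(S^*-m^*)^2-v^*|\le Ck^{-1/2}s^2$. This proves (c).

(d) On the event in (a), $S=\min\{\diam D(y),2\Delta\}$. The moment bound in (a) then gives $|v^*-v_k|\le Ce^{-ck}$ and $v^*\le C/k$. For the lower bound, the mean of $S$ under $F_\theta^{\otimes k}$ is $e^\theta m^*$. Differentiation at $\theta=0$, as in the Cram\'er--Rao inequality, gives
\[
m^*=\E\Big[(S-m^*)\sum_j\dot\ell(\beps_j)\Big]\le(2pkv^*)^{1/2}.
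\]
Since $m^*\to\Delta>0$, we conclude that $v^*\ge c/k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma6}]
Write $S_i=S(\Y_{N_i})$. By Lemma~\ref{lemma5}(a) and \ref{b4}, with probability tending to one we have $d(\Y_{N_i})\le d_0$ and $S_i=\diam D(\Y_{N_i})$ for all $i$. All the regions then lie in one fixed ball, on which the densities of the responses are bounded below. There is a family of $O(\sqrt n)$ grid cubes of side $cn^{-1/(2p)}$ in this ball such that every ball of radius $n^{-1/(2p)}$ inside it contains one of them. Each cube is free of responses with probability at most $e^{-c\sqrt n}$. So we may also assume that every such ball contains a response. Lemma~\ref{lemma4}(a) now gives
\begin{equation}
c\le\Delta_{n,i}\le S_i\le C\qquad\text{for all }i. \label{eq:bounded}
\end{equation}

Put $\eta=n^{-1/(8p)}$. Call $i$ regular if the responses with indices in $N_i$ are at mutual distances at least $\eta$. The expected proportion of indices that are not regular is at most $Ck^2\eta^p=Ck^2n^{-1/8}$. Let $i$ be regular. Since $c\eta^3\ge n^{-1/(2p)}$ for large $n$, Lemma~\ref{lemma4}(b) shows that every point of $D(\Y_{N_i})$ is within $C\eta$ of a response lying in $D(\Y_{N_i})$. Hence $S_i-\Delta_{n,i}\le C\eta$. By \eqref{eq:bounded} and \ref{b3},
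\[
\frac1n\sum_i|S_i-\Delta_{n,i}|=O_P(\eta+k^2n^{-1/8})=O_P(n^{-1/(9p)}).
\]
By \eqref{eq:bounded} again, the changes in $T_n$ and $L_n$ are at most a constant times this average.
\end{proof}

\end{document}
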